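# Heavy tails and finite regret: The price of distribution-free satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows an aspiration level between the two highest mean rewards can solve a $K$-armed bandit problem with finite regret. The risk-sensitive satisficing ($RS$) value function does this with no parameter describing the reward distributions. We determine the cost of extending that guarantee to heavy-tailed rewards. A policy is measured by its worst expected shortfall below the level, over instances whose means are all at least $d$ away from the level and whose second moments about it are at most $\sigma^2$. The policy is not told $\sigma$.

We prove two main propositions. The first is a lower bound as $\sigma\to\infty$. If a policy has finite regret whenever the rewards have a moment of order $\alpha\in(1,2]$, its worst case is at least $(m-o(1))\sigma^2/d$, where $m=\lceil 1/(\alpha-1)\rceil$. If it has finite regret whenever the means exist, its worst case is at least a positive multiple of $(\sigma^2/d)\ln(\sigma/d)$. The second is a matching construction. When $k$ actions are satisfactory, a variant of $RS$ meets the first requirement with worst case at most $(m+6K/k)\sigma^2/d$, and another meets the second at the logarithmic order. For two actions the best constant lies in $[m,m+\frac12]$, so it jumps at $\alpha=2,\frac32,\frac43,\dots$

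## Introduction

A learning agent often knows what reward it needs while knowing little about how rewards fluctuate. Satisficing [1] suits this situation, because the agent only compares outcomes with an aspiration level. In bandit problems, regret normally grows at least logarithmically with the number of steps [2]. A known level between the best and second-best means makes it finite [3, 4].

Tamatsukuri and Takahashi [5] analyzed a particularly simple satisficing rule, $RS$, which chooses the action with the largest accumulated surplus over the level. For Bernoulli rewards they derived a finite regret bound by a normal approximation. For two actions whose means lie at distance $d$ on either side of the level, it bounds the expected shortfall by $d/2+\sigma^2/d$, where $\sigma^2$ is the larger variance. The rule does not use $\sigma$. They also point out two further attractions: $RS$ assumes no family of distributions, and satisficing should depend on the proportion of satisfactory actions and not on their number.

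In this paper, we ask how far such a distribution-free guarantee can be taken. Finite regret under heavy tails is known to be possible [6]. The question is whether it can be combined with a bound of order $\sigma^2/d$ on the instances that do have a variance.

First, we prove that the combination has a price for every policy. Finite regret under a moment of order $\alpha\in(1,2]$ forces an asymptotic factor $\lceil 1/(\alpha-1)\rceil$ in front of $\sigma^2/d$. Finite regret under a first moment forces a logarithmic factor. Second, we construct rules that match these bounds, with the exact coefficient of $\lceil 1/(\alpha-1)\rceil$. They pay the price once and not once per action, and the rest of their bound depends only on the proportion of satisfactory actions. Finally, we compare these results with earlier ones and discuss what remains open.

## Methods

### $K$-armed Bandit Problems

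An *instance* consists of actions $a_1,\dots,a_K$ with independent sequences of i.i.d. real rewards and finite means $p_1,\dots,p_K$. The agent knows the aspiration level $R$. Its policy may be randomized and may use the whole history.

We write $Y_i$ for a reward of $a_i$ minus $R$, and $\mu_i=E[Y_i]=p_i-R$. An action is *satisfactory* if $\mu_i>0$ and *unsatisfactory* if $\mu_i<0$. Throughout, no $\mu_i$ is zero, and the number $k$ of satisfactory actions satisfies $1\le k<K$.

Let $n_i(n)$ count the choices of $a_i$ in the first $n$ steps. We use the satisficing regret of [7, 8]:
$$
\mathrm{regret}(n)=\sum_{i:\,\mu_i<0}|\mu_i|\,E[n_i(n)],\qquad \mathrm{regret}=\lim_{n\to\infty}\mathrm{regret}(n).
$$
The regret bound of [5] is derived at the *midpoint level* $R=(p_{\rm 1st}+p_{\rm 2nd})/2$, where $p_{\rm 1st}>p_{\rm 2nd}$ are the two highest means. At that level, the ordinary regret against the best action lies between $\mathrm{regret}(n)$ and $2\,\mathrm{regret}(n)$.

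### Safety and Worst-case Regret

For $1\le\alpha\le2$, we call a policy **$\alpha$-safe** if its regret is finite on every instance for which $R$ is the midpoint level and all $E|Y_i|^\alpha$ are finite. No uniform bound is required. For $\alpha>1$, put
$$
m(\alpha)=\lceil 1/(\alpha-1)\rceil .
$$
This is the least integer $m$ with $1+1/m\le\alpha$.

Fix $K$, $k$ and $d>0$. For $\sigma\ge d$, let $\mathcal V(\sigma)$ be the set of instances with exactly $k$ satisfactory actions such that
$$
|\mu_i|\ge d,\qquad E[Y_i^2]\le\sigma^2\qquad(i=1,\dots,K).
$$
The **worst-case regret** $W(\sigma)$ of a policy is the supremum of its regret over $\mathcal V(\sigma)$. The policy may be designed with $K$, $k$ and $d$ in mind, but the same policy is used for every $\sigma$. We abbreviate $D=\sigma^2/d$.

### Models of Satisficing

#### $RS$ with Several Accounts

The $RS$ value of $a_i$ is $n_i(E_i-R)$, where $E_i$ is its mean reward so far [5]. The same expression occurs in the tug-of-war model [9]. It is the balance of an account into which each observed $Y_i$ is paid.

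The rule $RS^{(m)}$ gives each action $m$ accounts, all starting at zero. At each step it selects an account with the largest balance, plays the corresponding action, and pays the result into that account alone. Thus $RS^{(1)}$ is $RS$.

#### $RS$ with a Reserve

Our main rule has a nondecreasing integer *capacity* $c(n)\ge0$. It works in episodes and keeps a list of positive numbers, called the *reserve*. Initially the reserve is empty and the *credit* is $h_1=0$. Episode $j$ proceeds as follows.

1. Choose an action uniformly at random, and open a new account with balance $h_j$.
2. Play that action, paying each result into the account, until the balance is negative. Call the final balance $-O_j$, and put the *overdraft* $O_j$ into the reserve.
3. Let $n$ be the current step. If the reserve has more than $c(n)$ entries, remove its smallest entry and use it as $h_{j+1}$. Otherwise, set $h_{j+1}=0$.

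An episode may never finish, in which case the agent has settled on its action. We use two capacities:
$$
c(n)=m-1\quad(m\ge1),\qquad\qquad c(n)=\lceil\gamma\ln(n+1)\rceil\quad(0<\gamma\le1).
$$
Neither rule uses $k$, $d$ or $\sigma$. Their choices do not change when all the $Y_i$ are multiplied by the same positive constant.

Restarting when a running sum becomes negative is the idea of CUSUM search [10], and setting aside the largest observations is ordinary trimming. Passing overdrafts on as credit lets the rule find the scale of the problem. The reserve prevents a few extreme losses from setting that scale.

## Results

### Analysis

Proposition 1 is the lower bound for all policies. Proposition 2 shows that the reserve rule matches it, and Proposition 3 sharpens the upper bound for two actions.

#### Lower Bound for Safe Policies

**Proposition 1 (Price of Safety).** *Fix $K$, $k$ and $d$, and consider any $\alpha$-safe policy.*

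*(a) If $1<\alpha\le2$, then*
$$
\liminf_{\sigma\to\infty}\frac{W(\sigma)}{\sigma^2/d}\ \ge\ m(\alpha).
$$

*(b) If $\alpha=1$, then*
$$
\liminf_{\sigma\to\infty}\frac{W(\sigma)}{(\sigma^2/d)\ln(\sigma/d)}\ >\ 0 .
$$

*Both statements remain true if $\mathcal V(\sigma)$ is restricted to instances with bounded rewards.*

Changing a mean through a rare, distant atom goes back to Bahadur and Savage [11]. Here we count how many such shocks a safe policy must observe before it can explore the other actions at length.

Fix $\theta\in(0,d)$. Let $\mathcal X$ be the set of probability laws on $\mathbb R$ with mean $\theta$ and finite moment of order $\alpha$, with the distance
$$
\|Q-Q'\|=\int(1+|x|^\alpha)\,d|Q-Q'| .
$$
This is a closed subset of a Banach space of signed measures, so it is complete. For $Q\in\mathcal X$, define the instance $A(Q)$ by
$$
Y_1\sim Q,\qquad Y_2=\dots=Y_{k+1}=-\theta,\qquad Y_i=-d\quad(i>k+1).
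$$
In this instance $R$ is the midpoint level. Let $F(Q)$ be the expected total number of choices of $a_2,\dots,a_K$ in $A(Q)$.

**Claim 1.** *There are a law $Q_0\in\mathcal X$ of bounded support, a number $\eta\in(0,d]$ and a constant $C$ such that $F(Q)\le C$ for all $Q\in\mathcal X$ with $\|Q-Q_0\|\le2\eta$.*

*Proof (Claim 1).* Let $F_n$ count only the first $n$ steps. Those steps use at most $n$ rewards of $a_1$, so $|F_n(Q)-F_n(Q')|\le n^2\|Q-Q'\|$. Since $F=\sup_nF_n$, the sets $\{F\le C\}$, $C=1,2,\dots$, are closed. They cover $\mathcal X$ because the policy is $\alpha$-safe. By the Baire category theorem, one of them has nonempty interior.

It remains to show that laws of bounded support are dense. Replace the part of $Q$ on $\{|x|>w\}$ by an atom of the same mass at its conditional mean. This preserves the mean. By Jensen's inequality, it moves $Q$ by at most $2\int_{|x|>w}(1+|x|^\alpha)\,dQ$, which tends to zero as $w\to\infty$. ∎

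*Proof (Proposition 1).* Let $v_0$ be the second moment of $Q_0$, and let $\delta_x$ denote a unit mass at $x$. For large $\sigma$, set
$$
J=\frac{\sigma^2-v_0}{\theta+d},\qquad q=\frac{\theta+d}{J},\qquad \epsilon=\eta J^{-\alpha}.
$$
Then $\epsilon\le q<1$, and $\theta\pm J$ lie outside the support of $Q_0$.

We compare two instances. The first is $A(Q_J)$, where
$$
Q_J=(1-\epsilon)Q_0+\tfrac{\epsilon}{2}\,(\delta_{\theta-J}+\delta_{\theta+J}).
$$
This law has mean $\theta$, and $\|Q_J-Q_0\|\to\eta$ as $J\to\infty$. Hence $F(Q_J)\le C$ for large $\sigma$.

The second instance, $B$, is given by
$$
Y_1\sim(1-q)Q_0+q\,\delta_{\theta-J},\qquad
Y_2,\dots,Y_{k+1}\sim(1-q)\delta_{-\theta}+q\,\delta_{J-\theta},
$$
and $Y_i=-d$ for $i>k+1$. Here $\mu_1=-d$ and $\mu_2=\dots=\mu_{k+1}=d$. The rewards are bounded, and for large $\sigma$ all second moments are at most $v_0+qJ^2=\sigma^2$. Thus $B\in\mathcal V(\sigma)$. We call the outcome $\theta-J$ of $a_1$ a *shock*, and the outcome $J-\theta$ of another action a *prize*.

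Fix integers $\ell\ge0$ and $L\ge1$. Let $\tau$ be the step at which the actions $a_2,\dots,a_K$ have together been chosen $L$ times. Let $\mathcal E$ be the event that $\tau<\infty$ and that the first $\tau$ steps contain no prize and at most $\ell$ shocks.

On $\mathcal E$, consider the likelihood ratio of $B$ to $A(Q_J)$ up to step $\tau$. Each shock contributes the factor
$$
2q/\epsilon=bJ^{\alpha-1},\qquad b=2(\theta+d)/\eta>2 .
$$
Every other observation contributes a factor at most 1. By Markov's inequality,
$$
P_B(\mathcal E)\le(bJ^{\alpha-1})^{\ell}\,P_{A(Q_J)}(\tau<\infty)\le(bJ^{\alpha-1})^{\ell}\,C/L .
$$

In $B$, let $U$ be the position of the $(\ell+1)$-th shock in the reward sequence of $a_1$. If $n_1(\infty)<U$, then $\tau<\infty$ and at most $\ell$ shocks are ever seen. In that case, either $\mathcal E$ occurs or a prize appears in the first $L$ choices of the other actions. Therefore
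$$
\pi:=P_B\bigl(n_1(\infty)<U\bigr)\le(bJ^{\alpha-1})^{\ell}\,C/L+Lq. \tag{1}
$$
The variable $U$ is a sum of $\ell+1$ independent geometric variables, so $E[U]=(\ell+1)/q$ and $E[U^2]\le2E[U]^2$. The Cauchy–Schwarz inequality gives $E_B[n_1(\infty)]\ge(1-\sqrt{2\pi})E[U]$. Consequently,
$$
W(\sigma)\ \ge\ (1-\sqrt{2\pi})\,(\ell+1)\,\frac{d\,(\sigma^2-v_0)}{(\theta+d)^2}. \tag{2}
$$

For (a), take $\ell=m(\alpha)-1$, so that $\ell(\alpha-1)<1$. Choose $\lambda$ with $\ell(\alpha-1)<\lambda<1$, and take $L=\lceil J^\lambda\rceil$. Both terms in (1) tend to zero. By (2), the lower limit in (a) is at least $m(\alpha)d^2/(\theta+d)^2$. Since $\theta\in(0,d)$ was arbitrary, (a) follows.

For (b), take $\ell=\lfloor\ln J/(4\ln b)\rfloor$ and $L=\lceil J^{1/2}\rceil$. Then $b^\ell\le J^{1/4}$, so both terms in (1) again tend to zero. Now (b) follows from (2), because $\ell+1\ge\ln J/(4\ln b)$ and $\ln J\sim2\ln(\sigma/d)$. ∎

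In particular, no policy that is $\alpha$-safe for all $\alpha>1$ has $W(\sigma)=O(\sigma^2/d)$.

#### Guarantee for the Reserve Rule

**Proposition 2 (Attainment of the Lower Bound).**

*(a) With capacity $m-1$, the reserve rule has finite regret on every instance whose satisfactory actions have a finite moment of order $1+1/m$. For all $\sigma\ge d$,*
$$
W(\sigma)\le\Bigl(m+\frac{6K}{k}\Bigr)\frac{\sigma^2}{d}.
$$

*(b) With capacity $\lceil\gamma\ln(n+1)\rceil$, where $0<\gamma\le1$, it has finite regret on every instance. For all $\sigma\ge d$,*
$$
W(\sigma)\le\Bigl(3\gamma\ln\frac{\sigma}{d}+5+\frac{9K}{k}\Bigr)\frac{\sigma^2}{d}.
$$

Taking $m=m(\alpha)$ in (a) gives an $\alpha$-safe rule. Since $\gamma$ can be arbitrarily small, the positive lower limit in Proposition 1(b) cannot be replaced by a universal constant.

The proof rests on three claims. For a random walk $S_n$ with $S_0=0$ and i.i.d. increments $Y$ of mean $\mu>0$, define its *deficit* and the tail of the deficit by
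$$
M=\sup_{n\ge0}(-S_n),\qquad r(x)=P(M>x).
$$
The first claim collects estimates of a kind familiar in queueing theory. Part (a) is a weak form of Kingman's bound [12], and the exponent $1+1/m$ also arises for queues with several servers [13].

**Claim 2.** *We have $r(x)\to0$ as $x\to\infty$. Moreover:*

*(a) $E[M]\le E[Y^2]/(2\mu)$.*

*(b) $r(x)\le E|Y|^\beta/(\mu x^{\beta-1})$ for $1<\beta\le2$ and $x>0$.*

*(c) If $m\ge1$ is an integer and $E|Y|^{1+1/m}<\infty$, then $\int_0^\infty r(x)^m\,dx<\infty$.*

*Proof (Claim 2).* Fix $x>0$. Let $f$ vanish on $(-\infty,0]$ and have derivative $\min(w/x,1)$ at $w>0$. Its derivative lies in $[0,1]$ and is $1/x$-Lipschitz. Hence
$$
f(w-z)\le f(w)-zf'(w)+\min\bigl(|z|,z^2/(2x)\bigr).
$$
Let $M_n=\max_{0\le t\le n}(-S_t)$. Then $M_{n+1}$ has the law of $(M_n-Y)_+$ with $Y$ independent of $M_n$, and $E f(M_{n+1})\ge Ef(M_n)$. Taking expectations and letting $n\to\infty$ gives
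$$
\mu\,r(x)\le\mu\,E\min(M/x,1)\le E\min\bigl(|Y|,Y^2/(2x)\bigr). \tag{3}
$$
Dominated convergence gives $r(x)\to0$. Multiplying the second inequality by $x$ and letting $x\to\infty$ gives (a). The bound $\min(|z|,z^2/x)\le|z|^\beta x^{1-\beta}$ gives (b).

For $m=1$, (c) follows from (a). For $m\ge2$,
$$
\int_0^\infty\min\bigl(|z|,z^2/(2x)\bigr)^m dx=\frac{m}{2(m-1)}|z|^{m+1}\le|z|^{m+1}.
$$
By (3) and Minkowski's integral inequality, $(\int_0^\infty r^m)^{1/m}\le E|Y|^{1+1/m}/\mu$. ∎

We now consider the reserve rule with any capacity. Let $\bar r(x)$ be the maximum of $r(x)$ over the satisfactory actions. Let $G_x(n)$ count the overdrafts exceeding $x$ that satisfactory actions produce up to step $n$, and put $G_x=G_x(\infty)$. Unless stated otherwise, sums over $j$ run over all episodes that are begun.

**Claim 3.**

*(a) The expected number of episodes is finite, and $P(G_x\ge g)\le\bar r(x)^g$ for all integers $g\ge1$.*

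*(b) If $y>0$ and $\bar r(y)\le1/2$, then $E\sum_j\min(h_j,y)\le4yK/k$.*

*(c) On $\mathcal V(\sigma)$, we have $E\sum_j\min(h_j,y)\le(y+D/2)K/k$ for every $y>0$. Also, the finished episodes of satisfactory actions have expected total overdraft at most $D/2$ and expected total length at most $2D/d$.*

*Proof (Claim 3).* First consider one episode with a fixed satisfactory action and a fixed credit $h\ge0$. It is endless with probability $s=1-r(h)$. Let $O$ and $\Lambda$ be its overdraft and length, both set to zero if it is endless.

Cut a single random walk of this action into consecutive episodes, each with credit $h$. By the strong Markov property, each episode that is begun is a fresh copy of the first. Every finished episode lowers the walk by $h+O>h$. Since $S_n\to\infty$, only finitely many finish. Thus $s>0$, and the expected number begun is $1/s$.

The sum of $h+O$ over the finished episodes is at most $M$. We apply this to the event that $g$ episodes finish, to the expectation of the sum, and to the event that some overdraft exceeds $x$. This gives, respectively,
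$$
r(h)^g\le r(gh), \tag{4}
$$
$$
h(1-s)+E[O]\le s\,E[M], \tag{5}
$$
$$
P(O>x)\le r(x)\bigl(s+P(O>x)\bigr). \tag{6}
$$
Inequality (4) is the known "new worse than used" property of geometric sums [14].

If $T'$ is the total length of the finished episodes, then $S_{T'}\le0$. Hence $\mu T'/2$ is at most the deficit of the walk with increments $Y-\mu/2$. By Claim 2(a), this deficit has mean at most $E[Y^2]/\mu$. Therefore
$$
E[\Lambda]\le2s\,E[Y^2]/\mu^2. \tag{7}
$$

Now return to the rule. Let $s_j$ be the probability that episode $j$ is endless, given its action and the preceding history. Put $s_j=0$ if it is not begun. At most one episode is endless, so
$$
E\sum_js_j\le1. \tag{8}
$$
Each episode selects a satisfactory action with probability $k/K$, independently of its credit. Hence, if $0\le\varphi(h)\le1-\bar r(h)$ for all $h\ge0$, then
$$
E\sum_j\varphi(h_j)\le K/k. \tag{9}
$$

For (a), the constant $\varphi=1-\bar r(0)>0$ bounds the expected number of episodes. Next, starting from the beginning of any episode, consider the first episode of a satisfactory action that is either endless or has overdraft above $x$. Summing (6) over its possible indices shows that the second alternative occurs with conditional probability at most $\bar r(x)$. Repeating this $g$ times bounds $P(G_x\ge g)$.

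For (b), let $h>0$ and $g=\lceil y/h\rceil\le2y/\min(h,y)$. By (4), $1-gs\le(1-s)^g\le1/2$. Thus $s\ge\min(h,y)/(4y)$, and (9) applies.

For (c), Claim 2(a) gives $E[M]\le D/2$. By (5),
$$
s\ge\frac{h}{h+D/2}\ge\frac{\min(h,y)}{y+D/2},
$$
and (9) applies again. Finally, (5) and (7) give $E[O]\le sD/2$ and $E[\Lambda]\le2sD/d$. Sum these over the episodes of satisfactory actions and use (8). ∎

The last claim converts bounds on credits into a bound on regret. Define
$$
\Gamma_x=\sup_{n\ge1}\bigl(G_x(n)-c(n)\bigr)_+ ,
$$
and let $V$ be the largest size that the reserve ever has after step 3 of an episode.

**Claim 4.** *Suppose that $y,z>0$ satisfy*
$$
E\bigl[(|Y_i|-y)_++(|Y_i|-z)_+\bigr]\le|\mu_i|/2 \tag{10}
$$
*for every unsatisfactory action. Then*
$$
\mathrm{regret}\le2E\sum_j\bigl[\min(h_j,y)+\min(h_j,z)\bigr]+2z\,E[V]+2\int_y^\infty E[\Gamma_x]\,dx .
$$

*Proof (Claim 4).* Fix $n$, and for now include only credits issued and overdrafts incurred by step $n$. Let $\sum'$ denote a sum over finished episodes of unsatisfactory actions. Let $\mathcal L_n$ be minus the sum of the results of unsatisfactory actions up to step $n$. Then $E[\mathcal L_n]=\mathrm{regret}(n)<\infty$.

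A finished episode loses $h_j+O_j$, and an unfinished one has lost at most $h_j$. Hence
$$
\mathcal L_n\le\sum_jh_j+{\sum_j}'O_j. \tag{11}
$$
Every overdraft has either become a credit or remains in the reserve. Hence
$$
{\sum_j}'\min(O_j,z)\le\sum_j\min(h_j,z)+zV. \tag{12}
$$

Let $H_x$ count the credits above $x>0$, and let $B_x$ count the overdrafts above $x$ from unsatisfactory actions. If $H_x>0$, let $t\le n$ be the step at which the last of these credits was issued. It was the smallest entry of the reserve, so all $c(t)$ remaining entries exceeded $x$. Thus $H_x+c(t)\le B_x+G_x(t)$. In all cases $H_x\le B_x+\Gamma_x$, and integration over $x>y$ gives
$$
\sum_j(h_j-y)_+\le{\sum_j}'(O_j-y)_++\int_y^\infty\Gamma_x\,dx. \tag{13}
$$

Split the credits in (11) at $y$ and the overdrafts at $z$. By (12) and (13),
$$
\mathcal L_n\le\sum_j\bigl[\min(h_j,y)+\min(h_j,z)\bigr]+zV+\int_y^\infty\Gamma_x\,dx+{\sum_j}'\bigl[(O_j-y)_++(O_j-z)_+\bigr].
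$$
An overdraft is at most the absolute value of the last result of its episode. The final sum is therefore at most the sum of $(|Y|-y)_++(|Y|-z)_+$ over all results $Y$ of unsatisfactory actions up to step $n$. By (10), its expectation is at most $\mathrm{regret}(n)/2$. Take expectations, move this term to the left, and let $n\to\infty$. ∎

*Proof (Proposition 2).* We begin with finiteness. Choose $y=z$ so large that (10) holds and $\bar r(y)\le1/2$. Claims 3(b) and 4 give
$$
\mathrm{regret}\le\frac{16yK}{k}+2y\,E[V]+2\int_y^\infty E[\Gamma_x]\,dx. \tag{14}
$$
The size $V$ is at most the number of episodes, so $E[V]<\infty$. For $x\ge y$ and integers $g\ge0$, Claim 3(a) gives
$$
E(G_x-g)_+\le2\,\bar r(x)^{g+1}. \tag{15}
$$

With capacity $m-1$, this yields $E[\Gamma_x]\le2\bar r(x)^m$. The right side is integrable by Claim 2(c), applied to each satisfactory action.

With the logarithmic capacity, we have $c(n)\ge1$ for all $n\ge1$, and $c(n)\ge\lceil(\gamma/4)\ln x\rceil$ for $n>x^{1/4}$. Let $Z$ count the steps $n\le x^{1/4}$ whose result is below $-x$. For $x\ge1$,
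$$
\Gamma_x\le\binom Z2+\bigl(G_x-\lceil(\gamma/4)\ln x\rceil\bigr)_+ .
$$
Given the past, a step has a result below $-x$ with probability at most $\max_iE|Y_i|/x$. So the first term has expectation $O(x^{-3/2})$. Once $\bar r(x)\le e^{-8/\gamma}$, the second has expectation at most $2x^{-2}$ by (15). Also, $E[\Gamma_x]\le E[G_x]\le1$ for all $x\ge y$. The integral in (14) is therefore finite.

We next bound the regret on $\mathcal V(\sigma)$. Take $z=D/2$ and $y=3D/2$. For $w\ge0$,
$$
(w-z)_++(w-y)_+=\max(0,\ w-D/2,\ 2w-2D)\le\frac{w^2}{2D}.
$$
Since $E[Y_i^2]/(2D)\le d/2$, condition (10) holds. By Claim 3(c),
$$
E\sum_j\bigl[\min(h_j,y)+\min(h_j,z)\bigr]\le\frac{3DK}{k},
\qquad
\int_0^\infty E[\Gamma_x]\,dx\le E\int_0^\infty G_x\,dx\le\frac D2 .
$$
Here we used that $\int_0^\infty G_x\,dx$ is the total overdraft of the satisfactory actions. Claim 4 now gives
$$
\mathrm{regret}\le\bigl(6K/k+E[V]+1\bigr)D. \tag{16}
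$$
In (a) we have $V\le m-1$, which gives the stated bound.

In (b), put $w=\mathrm{regret}/D$, which we have shown to be finite. Let $T$ be the total length of all finished episodes. By Claim 3(c), $E[T]\le(w+2)D/d$. Since $V\le1+\gamma\ln(1+T)$ and $D\ge d$, Jensen's inequality gives
$$
E[V]\le1+\gamma\ln(D/d)+\ln(w+3)\le1+2\gamma\ln(\sigma/d)+\ln3+w/3 .
$$
Substituting into (16) gives $w\le9K/k+5+3\gamma\ln(\sigma/d)$. ∎

#### When There Are Two Actions

For two actions, the upper bound can be brought close enough to the lower bound to separate consecutive values of $m(\alpha)$.

**Proposition 3 (Jumps of the Optimal Constant).** *Let $K=2$. The rule $RS^{(m)}$ is $(1+1/m)$-safe and has $W(\sigma)\le(m+\frac12)\sigma^2/d$. Consequently, for $1<\alpha\le2$,*
$$
m(\alpha)\ \le\ \inf_{\alpha\text{-safe policies}}\ \limsup_{\sigma\to\infty}\frac{W(\sigma)}{\sigma^2/d}\ \le\ m(\alpha)+\tfrac12 .
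$$

We use Lorden's inequality [15]. For a random walk with i.i.d. increments $X$ of positive mean, it bounds the expected overshoot at the first passage above any level $x\ge0$ by $E[(X_+)^2]/E[X]$.

*Proof (Proposition 3).* Let $a_1$ be the satisfactory action. We may give each account its own independent reward sequence. Let $\underline M$ be the least of the deficits of the $m$ accounts of $a_1$. Then $E[\underline M]=\int_0^\infty r(x)^m\,dx$.

One account of $a_1$ always has balance at least $-\underline M$. Hence an account of $a_2$ is never selected after it first falls below $-\underline M$. Its rewards are independent of $\underline M$. Thus
$$
\mathrm{regret}\le m\,|\mu_2|\,E[t(\underline M)],
$$
where $t(x)$ is the expected time for the walk of $a_2$ to fall below $-x$.

Choose $w>0$ such that $\max(Y_2,-w)$ has a negative mean $-\mu'$. This truncation can only delay the passage, so Wald's identity gives $t(x)\le(x+w)/\mu'$. Safety follows from Claim 2(c).

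On $\mathcal V(\sigma)$, Wald's identity and Lorden's inequality give $|\mu_2|\,t(x)\le x+D$. By (4) and Claim 2(a),
$$
m\,E[\underline M]\le m\int_0^\infty r(mx)\,dx=E[M]\le D/2 .
$$
Hence the regret is at most $(m+\frac12)D$. The lower bound is Proposition 1(a). ∎

#### When the Variance Is Infinite

The reserve rule also has an explicit bound when only a moment of order $\beta\in(1+1/m,2]$ is bounded. Supplementary Information A proves this, together with a lower bound of the same order. The case $\beta=2$ of that lower bound shows that every policy has $W(\sigma)\ge K\sigma^2/(48kd)$ when $k\le K/2$ and $\sigma^2\ge12d^2$.

Therefore, for $k\le K/2$ and $1<\alpha\le2$, the best asymptotic constant among $\alpha$-safe policies lies between
$$
\max\Bigl(m(\alpha),\ \frac{K}{48k}\Bigr)\qquad\text{and}\qquad m(\alpha)+\frac{6K}{k}.
$$

### Comparison with Other Algorithms

#### The Original $RS$

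For two actions, Proposition 3 with $m=1$ bounds the regret of $RS$ by $\frac32\sigma^2/d$ on all of $\mathcal V(\sigma)$, with no normal approximation. Proposition 1 shows that no 2-safe policy can improve on the leading constant 1 in the formula of [5] over this class. Since $\frac32<2$, it also shows that $RS$ is not $\alpha$-safe for any $\alpha<2$. This agrees with the classical second-moment criterion for a finite mean deficit [16].

The reserve rule also improves on $RS$ when many actions are satisfactory. Let $J\ge4dk$ and $q=2d/J$. Let each satisfactory action give $J-d$ with probability $q$ and $-d$ otherwise. Let each unsatisfactory action have the negative of this law. The instance lies in $\mathcal V(\sigma)$ with $\sigma^2=3dJ$.

With probability at least $1-kq\ge1/2$, the first result of every satisfactory action is $-d$. On that event, $RS$ almost surely plays each unsatisfactory action through its first negative result. Otherwise, that action's value would stay nonnegative forever, and every action would be played only finitely often.

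Hence $RS$ has regret at least $(K-k)d/(2q)=(K-k)J/4$. For $k=K/2$ this is $KJ/8$, whereas the reserve rule with $m=1$ has regret at most $39J$. For skewed rewards, then, the regret of $RS$ can depend on the number of actions even when the proportion of satisfactory ones is fixed.

#### Existing Finite-regret and Heavy-tailed Results

Lai and Robbins [3] obtained finite regret from a separating level in parametric models. Bubeck, Perchet and Rigollet [4] gave explicit bounds for sub-Gaussian rewards of known scale. The closest earlier positive result is that of Vakili and Zhao [6], who obtained finite regret from a separating level for heavy-tailed rewards as well.

Michel, Hajiabolhassan and Ortner [7] and Feng, Ma and Zhu [8] bound satisficing regret for light-tailed rewards of known scale. The latter also prove a lower bound of order $K/d$ for rewards in $[0,1]$. Their upper bound needs a margin only for the best action, and they also treat instances with no satisfactory action. We require a margin for every action, but allow arbitrary distributions of unknown scale.

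Without an aspiration level, Bubeck, Cesa-Bianchi and Lugosi [17] obtained logarithmic regret under a known moment bound. The closest earlier negative results show that removing such knowledge worsens the usual instance-dependent or worst-case guarantees [18, 19, 20]. Those results concern regret that grows with the number of steps. With an aspiration level the regret stays finite, and the cost appears in its dependence on $\sigma/d$. To our knowledge, neither the factor $m(\alpha)$ nor the logarithmic factor at $\alpha=1$ has been identified before.

## Discussion

We have determined how the variance bound for satisficing degrades as finite regret is demanded under weaker moment assumptions. The factor $m(\alpha)$ counts observations. Under a moment of order $\alpha$, a good action may produce $\ell$ losses of size $J$ within about $J$ steps with probability of order $J^{-\ell(\alpha-1)}$. Responding with about $J$ steps of exploration is affordable only if $\ell(\alpha-1)\ge1$. A safe agent must therefore sit through $m(\alpha)$ such losses, even when the action that produces them is bad. The reserve rule does this by withholding the $m(\alpha)-1$ largest overdrafts, using one reserve for all actions.

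The lower bound is asymptotic, and the value of $\sigma$ at which it takes effect depends on the policy. Its hard instances are strongly skewed. It makes no claim about Bernoulli rewards of known range, or about a policy tuned to a single value of $\sigma$.

Three questions remain open. For two actions, we have located the optimal constant only within an interval of length $1/2$. For more actions, the best coefficient of $K/k$ is unknown. Finally, our upper bounds deteriorate as an unsatisfactory mean approaches the aspiration level, and we have not determined what is possible with a margin on the satisfactory side alone.

## References

1. Simon, H. A. Rational choice and the structure of the environment. *Psychological Review* **63** (1956).
2. Lai, T. L. & Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* **6** (1985).
3. Lai, T. L. & Robbins, H. Asymptotically optimal allocation of treatments in sequential experiments. In *Design of Experiments: Ranking and Selection* (1984).
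4. Bubeck, S., Perchet, V. & Rigollet, P. Bounded regret in stochastic multi-armed bandits. *COLT* (2013). arXiv:1302.1611.
5. Tamatsukuri, A. & Takahashi, T. Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function. *BioSystems* **180** (2019). arXiv:1812.05795.
6. Vakili, S. & Zhao, Q. Achieving complete learning in multi-armed bandit problems. *Asilomar Conference on Signals, Systems and Computers* (2013).
7. Michel, T., Hajiabolhassan, H. & Ortner, R. Regret bounds for satisficing in multi-armed bandit problems. *Transactions on Machine Learning Research* (2023).
8. Feng, Q., Ma, T. & Zhu, R. Satisficing regret minimization in bandits: Constant rate and light-tailed distribution. arXiv:2406.06802.
9. Kim, S.-J., Aono, M. & Nameda, E. Efficient decision-making by volume-conserving physical object. *New Journal of Physics* **17** (2015).
10. Lai, L., Poor, H. V., Xin, Y. & Georgiadis, G. Quickest search over multiple sequences. *IEEE Transactions on Information Theory* **57** (2011).
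11. Bahadur, R. R. & Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27** (1956).
12. Kingman, J. F. C. Some inequalities for the queue GI/G/1. *Biometrika* **49** (1962).
13. Scheller-Wolf, A. Further delay moment results for FIFO multiserver queues. *Queueing Systems* **34** (2000).
14. Brown, M. Error bounds for exponential approximations of geometric convolutions. *Annals of Probability* **18** (1990).
15. Lorden, G. On excess over the boundary. *Annals of Mathematical Statistics* **41** (1970).
16. Kiefer, J. & Wolfowitz, J. On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics* **27** (1956).
17. Bubeck, S., Cesa-Bianchi, N. & Lugosi, G. Bandits with heavy tail. *IEEE Transactions on Information Theory* **59** (2013).
18. Ashutosh, K., Nair, J., Kagrecha, A. & Jagannathan, K. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *AISTATS* (2021).
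19. Hadiji, H. & Stoltz, G. Adaptation to the range in K-armed bandits. *Journal of Machine Learning Research* **24** (2023).
20. Genalti, G., Marsigli, L., Gatti, N. & Metelli, A. M. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT* (2024).

## Supplementary information

### A. Regret under a Moment Bound of Order $\beta$

**Proposition 4 (Optimal Order for Heavy Tails).** *Let $1<\beta\le2$. Consider the instances with exactly $k$ satisfactory actions such that $|\mu_i|\ge d$ and $E|Y_i|^\beta\le u$ for all $i$.*

*(a) If $\beta>1+1/m$, the reserve rule with capacity $m-1$ satisfies, on all these instances,*
$$
\mathrm{regret}\le\Bigl(\frac{16K}{k}+2m+\frac{1}{m(\beta-1)-1}\Bigr)\Bigl(\frac{4u}{d}\Bigr)^{1/(\beta-1)}.
$$

*(b) If $k\le K/2$ and $u\ge12d^\beta$, then every policy, even one that knows $\beta$, $u$, $d$ and $k$, has on one of these instances*
$$
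\mathrm{regret}\ge\frac{K}{16k}\Bigl(\frac{u}{3d}\Bigr)^{1/(\beta-1)}.
$$

Where both parts apply, the rule is minimax optimal up to a factor depending only on $m$ and $\beta$. It uses none of $\beta$, $u$, $d$ and $k$.

*Proof (Proposition 4).* For (a), take $y=z=(4u/d)^{1/(\beta-1)}$. Then $E(|Y_i|-y)_+\le u\,y^{1-\beta}=d/4$, so (10) holds. Claim 2(b) gives $\bar r(x)\le\frac14(y/x)^{\beta-1}$. By (15),
$$
2\int_y^\infty E[\Gamma_x]\,dx\le4\int_y^\infty\bar r(x)^m\,dx\le\frac{y}{m(\beta-1)-1}.
$$
Substituting this and $V\le m-1$ into (14) proves (a).

For (b), we use rare-prize instances of the kind in [17]. Put $J=(u/(3d))^{1/(\beta-1)}\ge4d$ and $q=2d/J\le1/2$. Choose a set $\mathcal S$ of $k$ actions uniformly at random. Actions in $\mathcal S$ give $J-d$ with probability $q$ and $-d$ otherwise. All other actions always give $-d$. The means are $\pm d$, and
$$
E|Y_i|^\beta\le d^\beta+qJ^\beta\le3dJ^{\beta-1}=u .
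$$

Let $I_1,I_2,\dots$ be the actions that the policy would choose if every result were $-d$. This sequence is independent of $\mathcal S$, and the policy follows it until the first prize. Condition on the sequence and on the event $I_{t+1}\notin\mathcal S$, which has probability $1-k/K\ge1/2$. The number of terms among $I_1,\dots,I_t$ that lie in $\mathcal S$ then has mean at most $tk/(K-1)$.

By Jensen's inequality, step $t+1$ is unsatisfactory with probability at least $\frac12(1-q)^{tk/(K-1)}$. Since $-\ln(1-q)\le2q$, the regret averaged over $\mathcal S$ is at least
$$
\frac d2\sum_{t\ge0}(1-q)^{tk/(K-1)}\ \ge\ \frac d2\cdot\frac{K-1}{2qk}\ \ge\ \frac{KJ}{16k}.
$$
Some choice of $\mathcal S$ has at least this regret. ∎
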